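\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}

\begin{document}

\title{Implicit Gossiping as a Relative Gradient Error:\\ A Short Convergence Proof for Federated Postponed Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning trains a shared model on clients whose links to the parameter server may fail with unknown, unequal and time-varying probabilities. Xiang, Ioannidis, Yeh, Joe-Wong and Su proved that their algorithm, Federated Postponed Broadcast (FedPBC), converges under such failures to a stationary point of the non-convex global objective. Their proof estimates the effect of local steps and the consensus error separately, and expands the latter into products of random matrices.

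We replace these estimates with one inequality. In the mean-square norm over the whole run, the gradients computed by FedPBC agree with unbiased gradients at the average model up to a \emph{relative} error $\eta sL/(1-\sqrt\rho)$. Here $\eta$ is the learning rate, $s$ the number of local steps, $L$ the smoothness constant, and $\rho$ the mixing parameter. The inequality takes a few lines to prove, and the usual argument for stochastic gradient descent then applies. We recover the theorem in full, for a wider range of learning rates and with smaller constants.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In federated learning, clients improve a model on their own data, and a parameter server averages the results \cite{mcmahan}. If some uplinks fail more often than others, plain averaging favors the well-connected clients. FedPBC \cite{xiang23,xiang24} corrects this bias by moving the broadcast to the end of the round. The connected clients then average their models with one another, while the others continue from where they are. The main result of Xiang et al.\ \cite[Theorem 1]{xiang24} is a non-asymptotic bound for this algorithm, which yields a stationarity rate of $O(1/\sqrt T)$ over $T$ rounds.

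The difficulty is that clients do not evaluate their gradients at the average model. A client starts each round away from the average (the \emph{consensus error}), and it moves again during its local steps (the \emph{local drift}). Both displacements are driven by the gradients, which in turn depend on the displacements. The customary treatment bounds each displacement in terms of noise, heterogeneity and the global gradient, and then untangles the resulting estimates.

We track one quantity instead: the length $r$ of the path that goes from the average model to a client's model and then follows that client's local steps. Let $g$ denote the gradients actually computed, and let $\|\cdot\|$ be the root mean square over the whole run. Gossip contracts by $\sqrt\rho$ and the local steps add $\eta s\|g\|$, so
\[
\|r\|\le\sqrt\rho\,\|r\|+\eta s\,\|g\|.
\]
Because the norm already averages over time, the same number $\|r\|$ appears on both sides. There is no recursion left to solve.

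\medskip
\noindent{\bf Contributions.}
\begin{itemize}[leftmargin=*]
\item We show that local steps and link failures together amount to a relative gradient error (Lemma~\ref{lem:relative}). This needs no condition on the learning rate or on data heterogeneity.
\item We deduce Theorem~\ref{thm:main}, which contains \cite[Theorem 1]{xiang24} with its stated constants (Corollary~\ref{cor:original}). The proof uses no lemma from earlier work.
\item We record two by-products that the main proof does not need: a better bound on $\rho$ (Proposition~\ref{prop:gap}), and a linear speedup in the number of clients when their noises are uncorrelated (Corollary~\ref{cor:speedup}).
\end{itemize}

\section{Related Work}
\label{sec:related}

We first describe the existing proofs, and then the sources of the ideas we use. Numbered results of \cite{xiang24} refer to its April 2024 version.

\subsection{Analyses of Gossip with Local Updates}

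\noindent{\bf Unrolling the consensus error.}
The proof in \cite{xiang24} starts from a perturbation bound for local steps due to Su et al.\ \cite{su} and a bound on products of random mixing matrices due to Wang et al.\ \cite{matcha}. It adds a bound on the local gradients, a descent lemma, and a consensus lemma. The last of these expands the error over all past rounds, splits it into three parts, and controls the cross terms with geometric series. The later work of Xiang et al.\ \cite{fedawe,fedswe} treats a harder model, in which unavailable clients cannot compute. It keeps the descent and consensus estimates and adds an auxiliary sequence.

\medskip
\noindent{\bf Coupled recursions.}
The most economical earlier route we know to bounds of this type is that of Koloskova et al.\ \cite{koloskova}; see \cite{takezawa} for a recent refinement. One proves a descent recursion and a recursion for the squared consensus error, and then combines them by a summation argument. That framework draws a fresh sample at every step. FedPBC reuses one sample for a whole round, so its later local gradients are biased and the framework does not apply as stated. For gradient tracking, Liu et al.\ \cite{liu} use separate recursions for drift and consensus, and Alghunaim \cite{alghunaim} avoids unrolling in the convex case by constructing a time-varying Lyapunov norm. Larsson and Michelusi \cite{larsson} give an elementary analysis through contraction mappings and root-mean-square errors, but it requires strong convexity.

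\subsection{Small-Gain Arguments and Inexact Gradients}

Measuring whole trajectories in a norm and closing a loop of inequalities is the small-gain method of control theory \cite{desoer}. Nedi\'c, Olshevsky and Shi \cite{nedic} apply it to distributed optimization with weighted supremum norms, and Xu et al.\ \cite{xu} work with square roots of accumulated squared errors. Both papers concern deterministic gradient tracking on convex problems. They are the closest to ours in technique.

Several other ingredients are also standard. The one-round contraction \eqref{eq:gossip} goes back to Boyd et al.\ \cite{boyd}. Following the average model, and bounding the deviations from it by accumulated gradients, appears in \cite{lian,wangjoshi}. The descent step is that of Ghadimi and Lan \cite{ghadimi}, and its tolerance of relative errors is well known \cite{polyak,ajalloeian}. Our contribution is to apply the small-gain method to the path length $r$, which handles drift, consensus and sample reuse at once.

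\section{Problem Formulation}
\label{sec:problem}

There are $m\ge2$ clients, and the goal is to minimize
\[
F(x)=\frac1m\sum_{i=1}^mF_i(x),\qquad F_i(x)=\E_{\xi\sim\mathcal D_i}[\ell_i(x;\xi)],\qquad x\in\R^d,
\]
where the losses $\ell_i$ need not be convex. In round $t$, client $i$ draws one sample (or mini-batch) $\xi_i^t$. Its uplink works with probability $p_i^t\ge c>0$, and $\calA^t$ is the set of clients whose uplinks work. The numbers $p_i^t$ are otherwise arbitrary.

The set $\calA^t$ is drawn independently of the earlier rounds and the current samples. The proof in \cite{xiang24} relies on the same convention when it applies its mixing inequality. Independence between different clients' uplinks will be needed only in Proposition~\ref{prop:gap}.

\medskip
\noindent{\bf Notations.}
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The all-ones vector is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/m$. The $\sigma$-algebra $\calF^t$ records everything drawn before round $t$. For families of random vectors or scalars indexed by a round $t$, a local step $k$ and a client $i$, put
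\[
\langle a,b\rangle\triangleq\frac1{Tsm}\sum_{t=0}^{T-1}\sum_{k=0}^{s-1}\sum_{i=1}^m\E\big[a_i^{t,k}\cdot b_i^{t,k}\big],
\qquad \|a\|\triangleq\sqrt{\langle a,a\rangle}.
\]
A family that lacks an index is regarded as constant in that index. This is an $L^2$ norm, so the triangle and Cauchy--Schwarz inequalities hold, and averaging over an index does not increase it.

\section{Algorithm: Federated Postponed Broadcast (FedPBC)}
\label{sec:algorithm}

All clients start from the same deterministic point $x_i^0=x^0$. In round $t$, every client sets $x_i^{t,0}=x_i^t$ and runs
\[
x_i^{t,k+1}=x_i^{t,k}-\eta\,g_i^{t,k},\qquad g_i^{t,k}\triangleq\nabla\ell_i(x_i^{t,k};\xi_i^t),\qquad k=0,\dots,s-1.
\]
A client in $\calA^t$ then receives $x_i^{t+1}=|\calA^t|^{-1}\sum_{j\in\calA^t}x_j^{t,s}$. Any other client keeps $x_i^{t+1}=x_i^{t,s}$. This exchange preserves the sum of the models, so their average $\bar x^t\triangleq\frac1m\sum_ix_i^t$ satisfies
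\begin{equation}
\label{eq:mean}
\bar x^{t+1}=\bar x^t-\eta s\,\bar g^t,\qquad \bar g^t\triangleq\frac1{sm}\sum_{k,i}g_i^{t,k}.
\end{equation}

\noindent{\bf One round of implicit gossiping.}
The exchange multiplies $[x_1^{t,s},\dots,x_m^{t,s}]$ on the right by the symmetric doubly stochastic matrix $W^{(t)}$ that averages the coordinates in $\calA^t$ and fixes the others. As in \cite{xiang24}, let
\[
M^{(t)}\triangleq\E\big[(W^{(t)})^2\big],\qquad \rho\triangleq\sup_t\lambda_2(M^{(t)}),
\]
where $\lambda_2$ is the second largest eigenvalue. For any fixed $Y=[y_1,\dots,y_m]\in\R^{d\times m}$ and $z\in\R^d$,
\begin{equation}
\label{eq:gossip}
\E\|YW^{(t)}(I-J)\|_{\rm F}^2\le\rho\,\|Y(I-J)\|_{\rm F}^2\le\rho\sum_{i=1}^m|y_i-z|^2.
\end{equation}
Indeed, $W^{(t)}$ commutes with $J$, and each row $b^\top$ of $Y(I-J)$ is orthogonal to the top eigenvector $\mathbf 1$ of $M^{(t)}$. Hence $\E|W^{(t)}b|^2=b^\top M^{(t)}b\le\rho|b|^2$, which gives the first inequality. The second holds because the mean minimizes the sum of squared distances.

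\section{Convergence Analysis}
\label{sec:analysis}

\subsection{Assumptions}

We work under the four assumptions of \cite{xiang24}.

\begin{assumption}[Smoothness]
\label{ass:smooth}
Every $\nabla\ell_i(\cdot\,;\xi)$ is $L$-Lipschitz. Consequently, so are $\nabla F_i$ and $\nabla F$.
\end{assumption}

\begin{assumption}[Bounded Variance]
\label{ass:noise}
The noise at the start of a round, $n_i^t\triangleq g_i^{t,0}-\nabla F_i(x_i^t)$, satisfies $\E[n_i^t\mid\calF^t]=0$ and $\E[|n_i^t|^2\mid\calF^t]\le\sigma^2$.
\end{assumption}

\begin{assumption}
\label{ass:lower}
The objective $F$ is bounded below by a real number $F^\star$. We set $\Delta\triangleq F(x^0)-F^\star$.
\end{assumption}

\begin{assumption}[Bounded Inter-client Heterogeneity]
\label{ass:hetero}
For all $x\in\R^d$,
\[
\frac1m\sum_{i=1}^m|\nabla F_i(x)-\nabla F(x)|^2\le\beta^2|\nabla F(x)|^2+\zeta^2.
\]
\end{assumption}

All expectations below are finite. To see this, note that $|g_i^{t,k}|\le|n_i^t|+|\nabla F_i(x_i^t)|+L|x_i^{t,k}-x_i^t|$ and that $\nabla F_i$ grows at most linearly. By induction on $(t,k)$, all iterates and gradients are square integrable. Since $F$ grows at most quadratically, $F(\bar x^t)$ is integrable.

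\subsection{Convergence Results}

We state the results here. Section~\ref{sec:proofs} proves Lemma~\ref{lem:relative}, Theorem~\ref{thm:main} and Corollary~\ref{cor:original}, and Appendix~\ref{app:proofs} proves the two by-products. Define
\[
u^t\triangleq\nabla F(\bar x^t),\qquad v_i^t\triangleq\nabla F_i(\bar x^t)+n_i^t,\qquad \theta\triangleq\frac{\eta sL}{1-\sqrt\rho}.
\]
The quantity to be bounded is $\|u\|^2=\frac1T\sum_{t<T}\E|\nabla F(\bar x^t)|^2$. The vector $v_i^t$ is an unbiased gradient of $F_i$ at the average model, and the key lemma compares it with the gradients that FedPBC uses.

\begin{lemma}[Relative Error]
\label{lem:relative}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:noise} hold, and let $\rho<1$. For every $\eta>0$,
\[
\|g-v\|\le\theta\,\|g\|.
\]
\end{lemma}

\begin{theorem}
\label{thm:main}
Let Assumptions~\ref{ass:smooth}--\ref{ass:hetero} hold, and let $0<\eta\le\frac{1-\sqrt\rho}{6Ls(\beta^2+1)}$. For every $T\ge1$,
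\[
\frac1T\sum_{t=0}^{T-1}\E|\nabla F(\bar x^t)|^2\le\frac{3\Delta}{2\eta sT}+\frac{3\eta sL}{1-\sqrt\rho}\,(\sigma^2+\zeta^2).
\]
\end{theorem}

The theorem of Xiang et al.\ involves a further constant $\kappa\ge0$, which comes from their local-step lemma. We obtain their statement whatever its value.

\begin{corollary}[Theorem 1 of \cite{xiang24}]
\label{cor:original}
Let Assumptions~\ref{ass:smooth}--\ref{ass:hetero} hold with $L\ge1$, let $\kappa\ge0$, and let $0<\eta\le\frac{1-\sqrt\rho}{108L^2s^3(\beta^2+1)(1+\kappa^2L^2)}$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E|\nabla F(\bar x^t)|^2\le\frac{6\Delta}{\eta sT}+54\eta sL\Big(\kappa^2L^2+1+\frac1{1-\sqrt\rho}\Big)(\sigma^2+\zeta^2).
\]
\end{corollary}

An admissible learning rate exists only when $\rho<1$. The lower bound on the link probabilities guarantees this.

\begin{proposition}[Ergodicity]
\label{prop:gap}
If the uplinks are pairwise independent within each round and $p_i^t\ge c$, then $\rho\le1-c^2$. In particular, $1-\sqrt\rho\ge c^2/2$.
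\end{proposition}

Theorem~\ref{thm:main} allows any dependence between the clients' noises. When they are uncorrelated, the same lemma gives more.

\begin{corollary}[Linear Speedup]
\label{cor:speedup}
In the setting of Theorem~\ref{thm:main}, suppose also that $\E[n_i^t\cdot n_j^t]=0$ for all $t$ and all $i\ne j$. Then
\[
\frac1T\sum_{t=0}^{T-1}\E|\nabla F(\bar x^t)|^2\le\frac{2\Delta}{\eta sT}+\frac{2\eta sL\sigma^2}{m}+4\theta^2(\sigma^2+\zeta^2).
\]
\end{corollary}

\begin{remark}
We compare these results with \cite{xiang24}.

\noindent(1) {\bf On the structure of the proof.}
Lemma~\ref{lem:relative} does the work of the local-step lemma, the matrix-product inequality, the local-gradient bound and the consensus lemma of \cite{xiang24} (Lemma 1, Eq.~(8), Proposition 3 and Lemma 4 there). Compared with the recursive analyses, we have no drift recursion, no weighted Young inequality to tune, and no Lyapunov function or summation lemma. The parameters $\sigma$, $\zeta$ and $\beta$ enter through the single estimate \eqref{eq:moments}.

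\noindent(2) {\bf On the learning rate.}
The admissible $\eta$ scales as $1/(Ls)$ rather than $1/(L^2s^3(1+\kappa^2L^2))$, and the condition $L\ge1$ is not needed. For large $T$, the choice $\eta=1/\sqrt T$ gives the rate $O(1/\sqrt T)$ of \cite[Corollary 1]{xiang24}.

\noindent(3) {\bf On the spectral gap.}
Lemma 3 of \cite{xiang24} obtains $1-\rho\ge c^4[1-(1-c)^m]^2/8$ from Cheeger's inequality. Proposition~\ref{prop:gap} gives $c^2$ by a direct computation.

\noindent(4) {\bf On linear speedup.}
Take $\eta=\frac1{sL}\sqrt{m/T}$, which is admissible once $T\ge36m(\beta^2+1)^2/(1-\sqrt\rho)^2$. The bound of Corollary~\ref{cor:speedup} becomes
\[
\frac{2(L\Delta+\sigma^2)}{\sqrt{mT}}+\frac{4m(\sigma^2+\zeta^2)}{(1-\sqrt\rho)^2\,T}.
\]
Linear speedup for FedPBC is left open in \cite{xiang24}; it is known for related algorithms that resample at every step \cite{koloskova,fedawe}. Our speedup is in $m$ and not in $s$, as the local steps of a round share one sample.
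\end{remark}

\section{Proofs of the Main Results}
\label{sec:proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:relative}]
Consider the path that goes from $\bar x^t$ to $x_i^t$ and then follows the local steps of client $i$. Its length is
\[
r_i^t\triangleq\delta_i^t+\eta\sum_{k=0}^{s-1}|g_i^{t,k}|,\qquad\text{where }\delta_i^t\triangleq|x_i^t-\bar x^t|.
\]
By the definition of $v_i^t$ and smoothness,
\begin{equation}
\label{eq:lipschitz}
|g_i^{t,k}-v_i^t|\le|g_i^{t,k}-g_i^{t,0}|+|\nabla F_i(x_i^t)-\nabla F_i(\bar x^t)|\le L\,r_i^t.
\end{equation}
The path ends at $x_i^{t,s}$, so $|x_i^{t,s}-\bar x^t|\le r_i^t$. Condition on $\calF^t$ and the samples of round $t$, apply \eqref{eq:gossip} with $y_i=x_i^{t,s}$ and $z=\bar x^t$, and take expectations:
\[
\sum_i\E\big[(\delta_i^{t+1})^2\big]\le\rho\sum_i\E\big[(r_i^t)^2\big].
\]
Since $\delta_i^0=0$, summing over $0\le t\le T-2$ gives $\|\delta\|\le\sqrt\rho\,\|r\|$. The triangle inequality and the bound $(\sum_k|g_i^{t,k}|)^2\le s\sum_k|g_i^{t,k}|^2$ now yield
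\[
\|r\|\le\|\delta\|+\eta s\|g\|\le\sqrt\rho\,\|r\|+\eta s\|g\|.
\]
Hence $L\|r\|\le\theta\|g\|$, and \eqref{eq:lipschitz} finishes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main}]
\emph{(a) The unbiased gradients.}
The point $\bar x^t$ is $\calF^t$-measurable, the noise is centered given $\calF^t$, and the vectors $\nabla F_i(\bar x^t)$ average to $u^t$. So the three families in the decomposition $v_i^t=u^t+(\nabla F_i(\bar x^t)-u^t)+n_i^t$ are mutually orthogonal. By Assumptions~\ref{ass:noise} and~\ref{ass:hetero},
\begin{equation}
\label{eq:moments}
\langle u,v\rangle=\|u\|^2\le\|v\|^2\le(\beta^2+1)\|u\|^2+\zeta^2+\sigma^2.
\end{equation}

\noindent\emph{(b) Descent.}
Smoothness and \eqref{eq:mean} give
\[
F(\bar x^{t+1})\le F(\bar x^t)-\eta s\,u^t\cdot\bar g^t+\tfrac12L\eta^2s^2|\bar g^t|^2.
\]
Take expectations, sum over $t$, and use $F\ge F^\star$ to get $\langle u,g\rangle\le\frac{\Delta}{\eta sT}+\frac{\eta sL}2\|\bar g\|^2$. Since $\|u\|^2=\langle u,g\rangle+\langle u,v-g\rangle$,
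\begin{equation}
\label{eq:descent}
\|u\|^2\le\frac{\Delta}{\eta sT}+\frac{\eta sL}2\|\bar g\|^2+\|u\|\,\|g-v\|.
\end{equation}

\noindent\emph{(c) Absorbing the error.}
The condition on $\eta$ says that $\theta(\beta^2+1)\le\frac16$. By Lemma~\ref{lem:relative}, $\|g\|\le\|v\|+\frac16\|g\|$, and therefore
\begin{equation}
\label{eq:closed}
\|\bar g\|\le\|g\|\le\tfrac65\|v\|,\qquad \|g-v\|\le\tfrac65\theta\|v\|.
\end{equation}
As $\eta sL\le\theta$ and $\|u\|\le\|v\|$, the last two terms of \eqref{eq:descent} total at most $(\frac{18}{25}+\frac65)\theta\|v\|^2\le2\theta\|v\|^2$. By \eqref{eq:moments},
\[
\|u\|^2\le\frac{\Delta}{\eta sT}+\frac13\|u\|^2+2\theta(\sigma^2+\zeta^2).
\]
Solving for $\|u\|^2$ proves the theorem.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:original}]
For $L,s\ge1$ we have $108L^2s^3(1+\kappa^2L^2)\ge6Ls$, so Theorem~\ref{thm:main} applies. Each of its two terms is at most the corresponding term of the corollary.
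\end{proof}

\section{Conclusion}

Measured over a whole run, local steps and unreliable uplinks perturb the gradients of FedPBC by a relative error of at most $\eta sL/(1-\sqrt\rho)$. This fact reduces the convergence theorem of Xiang et al.\ to the standard analysis of stochastic gradient descent. The proof uses the communication step only through \eqref{eq:mean} and \eqref{eq:gossip}, so it covers any exchange that preserves the average and contracts disagreement in conditional mean square. It does not cover link patterns, such as cyclic ones, that contract only over several rounds.

\begin{thebibliography}{99}

\bibitem{ajalloeian}
A.~Ajalloeian and S.~U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

\bibitem{alghunaim}
S.~A. Alghunaim. Stochastic gradient tracking over time-varying networks: One-step Lyapunov analysis. arXiv:2608.16271, 2026.

\bibitem{boyd}
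S.~Boyd, A.~Ghosh, B.~Prabhakar, and D.~Shah. Randomized gossip algorithms. \emph{IEEE Transactions on Information Theory}, 52(6), 2006.

\bibitem{desoer}
C.~A. Desoer and M.~Vidyasagar. \emph{Feedback Systems: Input-Output Properties}. Academic Press, 1975.

\bibitem{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 23(4), 2013.

\bibitem{koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich. A unified theory of decentralized SGD with changing topology and local updates. In \emph{ICML}, 2020. arXiv:2003.10422.

\bibitem{larsson}
E.~G. Larsson and N.~Michelusi. Unified analysis of decentralized gradient descent: A contraction mapping framework. \emph{IEEE Open Journal of Signal Processing}, 2025. arXiv:2503.14353.

\bibitem{lian}
X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. In \emph{NeurIPS}, 2017.

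\bibitem{liu}
Y.~Liu, T.~Lin, A.~Koloskova, and S.~U. Stich. Decentralized gradient tracking with local steps. arXiv:2301.01313, 2023.

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas. Communication-efficient learning of deep networks from decentralized data. In \emph{AISTATS}, 2017.

\bibitem{nedic}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM Journal on Optimization}, 27(4), 2017. arXiv:1607.03218.

\bibitem{polyak}
B.~T. Polyak. \emph{Introduction to Optimization}. Optimization Software, 1987.

\bibitem{su}
L.~Su, M.~Xiang, J.~Xu, and P.~Yang. Federated learning in the presence of adversarial client unavailability. arXiv:2305.19971, 2023.

\bibitem{takezawa}
Y.~Takezawa, A.~Koloskova, and S.~U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

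\bibitem{wangjoshi}
J.~Wang and G.~Joshi. Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms. \emph{Journal of Machine Learning Research}, 22, 2021.

\bibitem{matcha}
J.~Wang, A.~K. Sahu, G.~Joshi, and S.~Kar. MATCHA: A matching-based link scheduling strategy to speed up distributed optimization. \emph{IEEE Transactions on Signal Processing}, 70, 2022.

\bibitem{xiang23}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su. Towards bias correction of FedAvg over nonuniform and time-varying communications. In \emph{IEEE CDC}, 2023. arXiv:2306.00280.

\bibitem{xiang24}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su. Empowering federated learning with implicit gossiping: Mitigating connection unreliability amidst unknown and arbitrary dynamics. arXiv:2404.10091, 2024.

\bibitem{fedawe}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su. Efficient federated learning against heterogeneous and non-stationary client unavailability. In \emph{NeurIPS}, 2024. arXiv:2409.17446.

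\bibitem{fedswe}
M.~Xiang, S.~Ioannidis, E.~Yeh, C.~Joe-Wong, and L.~Su. Resilience beyond stationary client unavailability: Unlocking efficient and unbiased federated learning. \emph{Journal of Machine Learning Research}, 27, 2026. arXiv:2609.04763.

\bibitem{xu}
J.~Xu, S.~Zhu, Y.~C. Soh, and L.~Xie. Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes. In \emph{IEEE CDC}, 2015.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\begin{proof}[\bf Proof of Proposition~\ref{prop:gap}]
Fix $t$ and a vector $b\in\R^m$ orthogonal to $\mathbf 1$. If $\calA^t\ne\emptyset$, the pairwise formula for a variance gives
\[
|b|^2-|W^{(t)}b|^2=\frac1{|\calA^t|}\sum_{\substack{i<j\\ i,j\in\calA^t}}(b_i-b_j)^2\ge\frac1m\sum_{\substack{i<j\\ i,j\in\calA^t}}(b_i-b_j)^2.
\]
If $\calA^t=\emptyset$, the two outer expressions both vanish. Each pair is active with probability $p_i^tp_j^t\ge c^2$, and $\sum_{i<j}(b_i-b_j)^2=m|b|^2$. Taking expectations gives $|b|^2-b^\top M^{(t)}b\ge c^2|b|^2$, so $\lambda_2(M^{(t)})\le1-c^2$. Finally, $1-\sqrt\rho\ge(1-\rho)/2$.
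\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:speedup}]
Let $e\triangleq\|g-v\|$ and $\bar v^t\triangleq\frac1m\sum_iv_i^t=u^t+\frac1m\sum_in_i^t$. Then $\|\bar g\|\le\|\bar v\|+e$. Since the noises are uncorrelated and orthogonal to $u$, we also have $\|\bar v\|^2\le\|u\|^2+\sigma^2/m$. Using $\eta sL\le\frac16$, we bound the last two terms of \eqref{eq:descent} by
\[
\frac{\eta sL}2\|\bar g\|^2\le\frac{\eta sL\sigma^2}m+\frac16\|u\|^2+\frac16e^2,
\qquad
\|u\|\,e\le\frac14\|u\|^2+e^2.
\]
By \eqref{eq:closed}, \eqref{eq:moments} and $\theta^2(\beta^2+1)\le\frac1{36}$,
\[
\frac76e^2\le2\theta^2\|v\|^2\le\frac1{18}\|u\|^2+2\theta^2(\sigma^2+\zeta^2).
\]
As $\frac16+\frac14+\frac1{18}<\frac12$, inequality \eqref{eq:descent} becomes
\[
\frac12\|u\|^2\le\frac\Delta{\eta sT}+\frac{\eta sL\sigma^2}m+2\theta^2(\sigma^2+\zeta^2).\qedhere
\]
\end{proof}

\end{document}
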